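# Moral Hazard with One Contractible Stock Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent manages a portfolio of $d$ stocks for a principal who continuously observes only its value and one stock index. Cvitanić, Possamaï and Touzi represent such an index by a single Brownian factor. We ask what happens when it is the value-weighted sum of the stocks. We keep their CARA preferences, constant coefficients, convex cost and unbounded payments, and we assume distinct initial capitalizations. The cost of moral hazard is then zero, for every $d$ and every nondegenerate covariance matrix. Call two stocks twins if exchanging them preserves the covariance matrix. The index reveals exactly the capitalizations ranked within classes of twins. An optimal contract exists if and only if the agent, holding his first-best share of output, cannot gain by permuting the first-best positions among twins. Otherwise explicit contracts approach first best, and none attains it. The same results hold for a class of analytic indices that includes the price of one basket call.

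## 1 Introduction

The client of a portfolio manager typically sees two processes, the value of her account and a market index. Cvitanić, Possamaï and Touzi (2017), henceforth CPT, studied the contracts she can write on them. The quadratic variation of the account measures its total risk, and the cross-variation measures its exposure to the index. The other exposures stay hidden. CPT take the index to be one coordinate of the driving Brownian motion, and this leads to a count of dimensions. In their example, first best is attained when one source of risk is non-contractible, and is generically lost when two are.

A Brownian coordinate corresponds to the logarithm of a geometric index. Most market indices are instead sums of capitalizations. How much moral hazard remains when the contractible index is such a sum?

We show that its cost vanishes, however many stocks there are. We work in the CARA portfolio model of CPT, with distinct initial capitalizations and an index containing all the stocks. Contracts are arbitrary Borel functions of the two observed paths. The answer has three parts.

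First, we identify the filtration of the index for every nondegenerate covariance matrix (Theorem 4.2). The instantaneous variance of a nonlinear index is itself an observable diffusion, so the principal can take cross-variations again and again. She recovers everything except the labels of twins.

Second, twins leave part of the agent's action hidden, but this costs the principal nothing (Theorem 4.1(i)). This case includes the example of CPT, where all stocks are twins. The contract reads the agent's positions as a report of the hidden labels. It tests the report against a positive unbiased estimator of an exponential of the unobserved return of the growth-optimal portfolio.

Third, we give a necessary and sufficient condition for an optimal contract to exist (Theorem 4.1(ii)). It consists of finitely many inequalities, which involve neither the horizon nor the initial capitalizations.

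**Literature review.** The general theory of contracts under volatility control is due to Cvitanić, Possamaï and Touzi (2018), Chiusolo and Hubert (2024), and Chiusolo, Hubert, Possamaï and Touzi (2026). In those papers the coefficients are functions of the observed path and the action. Here the coefficients of the index depend on hidden prices. We borrow from the last paper the use of running penalties to force observable features of volatility. Ou-Yang (2003) and Cadenillas, Cvitanić and Zapatero (2007) study delegation when all asset prices are contractible, or the market is complete.

Approaching first best by rare, severe penalties is an idea of Mirrlees (1999). It fails in the model of Holmström and Milgrom (1987), where the agent revises his action continuously. Our agent also revises continuously, and the test must deter all such deviations.

That one scalar process can generate a multidimensional Brownian filtration through iterated brackets goes back to Yor (1979) and Auerhan and Lépingle (1981), who treat quadratic martingales. See Malric (2001) for quotients of Brownian filtrations, and Crisan, Kouritzin and Xiong (2009) for the use of quadratic variation in filtering. The geometry of families of functions closed under the gradient bracket is studied by Mendes and Radeschi (2020). To our knowledge, neither the filtration of a value-weighted index nor the resulting contracting problem has been determined before.

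Section 2 presents an example and Section 3 the model. Section 4 contains the main results, Section 5 treats other indices, and Section 6 concludes. The two longer proofs are in the Appendix.

## 2 Example: Independent Stocks and Quadratic Cost

Take the example of CPT with $d$ stocks:
$$dS^i_t=S^i_t(b_i\,dt+dB^i_t),\qquad dX_t=v_t\cdot(b\,dt+dB_t).$$
Let the running cost be $k(v)=\frac\beta2|v-\alpha|^2$. The principal observes $X$ and $I=\sum_iS^i$.

The power sums $p_n=\sum_i(S^i)^n$ satisfy
$$p_1=I,\qquad d\langle I,p_n\rangle_t=n\,p_{n+1}(t)\,dt .$$
So she can compute all of them, and she knows the unordered set of capitalizations. From cross-variations with $X$ she learns the amount held in the largest stock, the second largest, and so on. Once two capitalizations have met, however, she no longer knows which stock is which. The agent can exchange the two positions at that moment without being detected.

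Let $R_A$ and $R_P$ be the risk aversions, $z=R_P/(R_A+R_P)$ and $\bar R=zR_A$. First best gives the agent the share $z$ of output and prescribes
$$v^{FB}=\frac{b+\beta\alpha}{\beta+\bar R}.$$
By Theorem 4.1, if the $S_0^i$ are distinct, the principal's value is always the first-best value. By the same theorem and the rearrangement inequality, it is attained exactly when
$$\big[b_i-b_j+\beta(\alpha_i-\alpha_j)\big]\,\big[z(b_i-b_j)+\beta(\alpha_i-\alpha_j)\big]\ge0\quad\text{for all }i,j.$$
For instance, no optimal contract exists if $d=2$, $R_A=R_P$, $\beta=1$, $b=(3,0)$ and $\alpha=(0,2)$.

## 3 The General Model

### 3.1 Stocks and index

Let $B$ be a Brownian motion in $\mathbb R^d$, $d\ge2$, on $[0,T]$, with augmented filtration $\mathbb F$. Fix $b\in\mathbb R^d$ and an invertible matrix $\sigma$, and put
$$C=\sigma\sigma^\top,\qquad \mu=\sigma b,\qquad Y_t=\mu t+\sigma B_t .$$
The capitalizations satisfy $dS^i=S^i\,dY^i$. **We assume throughout that the $S^i_0$ are positive and pairwise distinct.** The vector of their logarithms is
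$$\ell_t=\ell_0+Y_t-\tfrac t2\operatorname{diag}C .$$

Let $G$ be the group of permutation matrices that commute with $C$. Its elements fix the vector $\operatorname{diag}C$. Stocks $i\neq j$ are *twins* if their transposition belongs to $G$, that is, if $C_{ii}=C_{jj}$ and $C_{im}=C_{jm}$ for all $m\ne i,j$. This relation divides the stocks into classes. The transpositions in $G$ generate the group $W$ of all permutations within classes.

The index is $I_t=F(t,\ell_t)$. Write $\mathcal K_i=\{u\in\mathbb R^d: u_i>0,\ u_i>u_j\text{ for all }j\ne i\}$.

**Assumption 3.1.** The function $F$ is $C^\infty$ on $[0,T]\times\mathbb R^d$ and real analytic in $x$. Moreover:

(a) $|F(t,x)|\le c_0(1+\sum_je^{x_j})$ for some constant $c_0$;

(b) $\lim_{r\to\infty}e^{-ru_i}F(t,x+ru)=e^{x_i}$ for all $t,x,i$ and $u\in\mathcal K_i$;

(c) $F(t,Px)=F(t,x)$ for all $P\in G$.

Condition (b) says that the index tracks a stock that comes to dominate the market. The assumption holds for $\sum_iS^i$, and for $(\sum_i(S^i)^p)^{1/p}$ with $p>0$. Positive weights can be absorbed into $S_0$.

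It also holds for the Black–Scholes price of a call on $\sum_iS^i$ or on $\max_iS^i$ with maturity greater than $T$. Such a price is a Gaussian convolution of a function of exponential growth, hence analytic, and (b) follows by dominated convergence.

### 3.2 Contracts and first best

A *strategy* is an $\mathbb F$-predictable process $v$ in $\mathbb R^d$ with $\mathbb E\exp(p\int_0^T|v_t|^2dt)<\infty$ for all $p>0$. Output and cost are
$$X_t=\int_0^tv_s\cdot dY_s,\qquad K_t=\int_0^tk(v_s)\,ds,$$
where $k:\mathbb R^d\to[0,\infty)$ is convex.

A *contract* is a real Borel function $\xi$ of the paths $(X,I)$. Our formulas for contracts are set to zero on paths where they are undefined. The agent maximizes $\mathbb E[-e^{-R_A(\xi-K_T)}]$, and his reservation utility is normalized to $-1$. The principal's certainty equivalent is
$$-\frac1{R_P}\log\mathbb E\,e^{-R_P(X_T-\xi)},$$
where $R_A,R_P>0$. Her value $V^{SB}$ is its supremum over the pairs $(\xi,v)$ such that $v$ is optimal for the agent and gives him at least $-1$.

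With $z$ and $\bar R$ as in Section 2, define
$$f(v)=\mu\cdot v-k(v)-\tfrac12\bar R\,v\cdot Cv,\qquad h(v)=z\,\mu\cdot v-k(v)-\tfrac12z\bar R\,v\cdot Cv .$$
Both functions are bounded above, and $f$ has a unique maximizer $v^{FB}$. Put $V^{FB}=Tf(v^{FB})$.

By Novikov's criterion, $\mathcal E^v=\mathcal E(-\bar R\int v\cdot\sigma\,dB)$ is the density process of a probability $\mathbb P^v$. Under $\mathbb P^v$, the drift of $Y$ is $\mu-\bar RCv$. We have
$$e^{-R_A(zX_t-K_t)}=\mathcal E^v_t\,e^{-R_A\int_0^th(v_s)ds},\qquad e^{-\bar R(X_t-K_t)}=\mathcal E^v_t\,e^{-\bar R\int_0^tf(v_s)ds}.\tag{3.1}$$

The following benchmark is standard.

**Proposition 3.2.** *If a strategy and a random payment give the agent at least $-1$, they give the principal at most $V^{FB}$. Equality holds if and only if $v=v^{FB}$ a.e. and $\xi=zX_T-Th(v^{FB})$ a.s.*

**Proof.** By (3.1) and Hölder's inequality,
$$e^{-\bar RV^{FB}}\le\mathbb E\,e^{-\bar R(X_T-K_T)}\le\big(\mathbb E\,e^{-R_A(\xi-K_T)}\big)^{z}\big(\mathbb E\,e^{-R_P(X_T-\xi)}\big)^{1-z}.$$
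The principal receives $V^{FB}$ exactly when $v=v^{FB}$, the last two exponentials are proportional, and participation binds. These conditions give the stated payment. ∎

## 4 Second Best with a Contractible Index

**Theorem 4.1.** *Consider the model of Section 3, under Assumption 3.1.*

*(i) We have $V^{SB}=V^{FB}$. More precisely, for every $\eta>0$ there is a contract under which the agent's maximal utility is $-1$ and is attained, and every optimal strategy gives the principal at least $V^{FB}-\eta$.*

*(ii) The value $V^{SB}$ is attained if and only if*
$$z\,\mu\cdot Pv^{FB}-k(Pv^{FB})\le z\,\mu\cdot v^{FB}-k(v^{FB})\quad\text{for all }P\in W.\tag{4.1}$$

Condition (4.1) is void when there are no twins. It also holds when twins have equal expected returns, because $v^{FB}$ then minimizes $k$ on its orbit.

### 4.1 What the principal observes

Let $\rho(x)\in W$ be the permutation that sorts $x$ in decreasing order within each class, with a fixed rule for ties. Put $\hat\ell_t=\rho(\ell_t)\ell_t$. Natural filtrations are completed with the null sets.

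**Theorem 4.2.** *In the model of Section 3, under Assumption 3.1, the filtration $\mathbb F^I$ of the index is the filtration of $\hat\ell$. It equals $\mathbb F$ if and only if there are no twins.*

The proof is in the Appendix. For $I=\sum_iS^i$, its first step shows that the principal can compute all the moments $\sum_iS^i\,(CS)_i^n$. Thus the path of the index gives the capitalization-weighted distribution of the stocks' betas.

**Lemma 4.3.** *The process $\hat Y=\int\rho(\ell)\,dY$ is $\mathbb F^I$-adapted. There is a Borel function of $(t,X,I)$, the same for all strategies, that equals $\hat v_t=\rho(\ell_t)v_t$ for almost every $(t,\omega)$.*

**Proof.** Let $\psi_m(x)=\min\{1,(m\min_{i\ne j}|x_i-x_j|-1)^+\}$. This function is invariant under permutations, and $\psi_m\rho$ is continuous. On each path, every sufficiently fine partition satisfies
$$\sum_j\psi_m(\hat\ell_{t_j})(\hat\ell_{t_{j+1}}-\hat\ell_{t_j})=\sum_j(\psi_m\rho)(\ell_{t_j})(\ell_{t_{j+1}}-\ell_{t_j}).$$
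By Theorem 4.2, $\int(\psi_m\rho)(\ell)\,d\ell$ is therefore $\mathbb F^I$-adapted. Ties occupy zero time, so as $m\to\infty$ this integral converges in probability to $\hat Y_t-\frac t2\operatorname{diag}C$.

Hence $\hat Y$ is a.s. a Borel function of $I$. By Karandikar (1995), a single Borel map of the paths gives the covariation of every pair of continuous semimartingales. Finally,
$$d\langle\hat Y,X\rangle_t=\rho(\ell_t)Cv_t\,dt=C\hat v_t\,dt,$$
and differentiation gives $\hat v$. ∎

In particular, time integrals of $W$-invariant functions of $v_t$ are contractible. The next lemma describes what the principal cannot detect.

**Lemma 4.4.** *Let $P_1,\dots,P_m\in W$ be transpositions and let $\tau_0$ be a stopping time. Set*
$$\tau_j=\inf\{t\in[\tau_{j-1},T]:P_j\ell_t=\ell_t\},\qquad \inf\emptyset=\tau_{m+1}=\infty.$$
*Let $\Pi_t$ be the identity for $t\le\tau_1$, and $P_j\cdots P_1$ for $\tau_j<t\le\tau_{j+1}$. Then $Y'=\int\Pi^{-1}dY$ and $Y$ have equivalent laws, and*
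$$\ell'_t:=\ell_0+Y'_t-\tfrac t2\operatorname{diag}C=\Pi_t^{-1}\ell_t,\qquad F(t,\ell'_t)=I_t .$$

**Proof.** The process $\Pi^{-1}\ell$ does not jump at the times $\tau_j$, so its differential is $\Pi^{-1}d\ell$. Together with Assumption 3.1(c), this gives the identities. The process $Y'$ has covariance $C$ and bounded drift, so Girsanov's theorem gives the equivalence. ∎

### 4.2 Attainability of first best

**Proof of Theorem 4.1(ii), given (i).** Write $u=v^{FB}$. Since $v\cdot Cv$ is $W$-invariant, (4.1) says that $h(Pu)\le h(u)$ for all $P\in W$.

Suppose this holds. With $\Lambda>\sup h-h(u)$, offer
$$\xi=zX_T-Th(u)-\Lambda\int_0^T\mathbf 1_{\{v_t\notin Wu\}}\,dt .$$
This is a contract by Lemma 4.3. By (3.1), every strategy gives the agent at most $-1$, and $v\equiv u$ gives exactly $-1$. By Proposition 3.2, first best is attained.

Conversely, suppose that a contract $\xi$ attains $V^{SB}=V^{FB}$. By Proposition 3.2, the strategy $u$ is optimal and
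$$\xi\big(u\cdot Y,F(\cdot,\ell)\big)=z\,u\cdot Y_T-Th(u)\quad\text{a.s.}$$
Take $\Pi$ as in Lemma 4.4. The strategy $v=\Pi u$ produces the observations $(u\cdot Y',F(\cdot,\ell'))$. By equivalence of the laws, it is also paid $zX_T-Th(u)$. Its utility is therefore
$$-\mathbb E^v\exp\Big(-R_A\int_0^T[h(\Pi_tu)-h(u)]\,dt\Big).\tag{4.2}$$

Assume that $h(Pu)>h(u)$ for some $P=P_m\cdots P_1\in W$. The intermediate permutations may be costly, so the agent waits until all capitalizations are close. Let $\tau_0=T/2$ on the event $A_\eta=\{|\ell_{T/2}|<\eta\}$, which has positive probability, and let $\tau_0=\infty$ elsewhere.

Under $\mathbb P^v(\cdot\mid A_\eta)$, after time $T/2$, the process $\ell$ is a nondegenerate Brownian motion plus a drift bounded uniformly in $\eta$. Let $\eta\to0$. If $(\tau_{j-1},\ell_{\tau_{j-1}})\to(T/2,0)$ in probability, then the difference of the two coordinates exchanged by $P_j$ hits zero after a vanishing delay. Hence $(\tau_j,\ell_{\tau_j})\to(T/2,0)$ as well. By induction, $\tau_m\to T/2$.

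The exponential in (4.2) is uniformly bounded. Its conditional expectation on $A_\eta$ thus tends to $e^{-R_A[h(Pu)-h(u)]T/2}<1$, and off $A_\eta$ it equals $1$. For small $\eta$ the utility (4.2) exceeds $-1$, which contradicts the optimality of $u$. ∎

### 4.3 Contracts that approach first best

Fix $\varepsilon\in(0,T)$ and put $\tau=T-\varepsilon$. Choose $u$ with distinct coordinates and $f(u)\ge f(v^{FB})-\varepsilon$. Replace $u$ by a minimizer of $k$ on $\{Pu:P\in W,\ P\mu=\mu\}$. This does not decrease $f(u)$, and it ensures that
$$h(Pu)\le h(u)\quad\text{whenever }P\in W\text{ and }P\mu=\mu.\tag{4.3}$$
The *recommended strategy* holds $u$ until $\tau$ and nothing afterwards.

Let $\theta=C^{-1}\mu$ be the vector of growth-optimal weights. Define $\phi(Pu)=P\theta$ for $P\in W$, and $\phi=0$ outside $Wu$. This is unambiguous because $u$ has distinct coordinates. Since $\phi$ commutes with $W$,
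$$\int\phi(v_t)\cdot dY_t=\int\phi(\hat v_t)\cdot d\hat Y_t.\tag{4.4}$$
The principal therefore observes this integral. It equals $\theta\cdot Y$ while the agent holds $u$, so it serves as his report of $\theta\cdot Y$.

She may be unable to observe $\theta\cdot Y_\tau$ itself, but she can estimate its exponentials. Let $Z_t=\sigma^{-1}(\ell_0+Y_t)$. Its norm is a $W$-invariant function of $(t,\ell_t)$, hence observable. For $N>0$ put
$$M=(N+1)^{-d/2}\exp\Big(\frac{N|Z_T|^2}{2\varepsilon(N+1)}-\frac{N|Z_\tau|^2}{2\varepsilon}-N\theta\cdot\ell_0-\frac{N\varepsilon|b|^2}2\Big).$$
Given $\mathcal F_\tau$, the vector $Z_T$ is Gaussian with mean $Z_\tau+\varepsilon b$ and covariance $\varepsilon\,\mathrm{Id}$. Hence
$$\mathbb E\Big[e^{\frac{N|Z_T|^2}{2\varepsilon(N+1)}}\,\Big|\,\mathcal F_\tau\Big]=(N+1)^{d/2}e^{\frac{N|Z_\tau+\varepsilon b|^2}{2\varepsilon}}.$$
Since $b\cdot Z_\tau=\theta\cdot(\ell_0+Y_\tau)$, we obtain
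$$\mathbb E[M\mid\mathcal F_\tau]=e^{N\theta\cdot Y_\tau}.\tag{4.5}$$

To use (4.4) in a contract, we need one Borel version of it for all strategies. The Appendix constructs Borel functions $\zeta\le\tau$ and $J$ of $(X,I)$ with the following properties. Under every strategy, $\zeta$ is a stopping time and
$$J=\int_0^\zeta\phi(v_t)\cdot dY_t\quad\text{a.s.}\tag{4.6}$$
Under the recommended strategy, $\zeta=\tau$ a.s.

With $\chi_t=\mathbf 1_{\{t\le\zeta,\ v_t\in Wu\}}$, the contract is
$$\begin{aligned}\xi={}&zX_\tau-\tau h(u)+\varepsilon k(0)-\frac1{R_A}\log\frac{1+\varepsilon Me^{-NJ}}{1+\varepsilon}\\&-\Lambda\int_0^\tau(1-\chi_t)(1+|v_t|)\,dt-(1+k(0))\int_\tau^T\mathbf 1_{\{v_t\ne0\}}\,dt.\end{aligned}\tag{4.7}$$
The second line penalizes visible deviations. The logarithmic term costs the principal at most $\varepsilon/R_A$, whatever $N$ is. We prove in the Appendix that for large $N$ it deters the invisible deviations.

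**Remark 4.5.** The Gaussian formula behind (4.5) also shows that $M\in L^p$ for $p>1$ close to $1$. Hence, for some $p>1$, the utility $-e^{-R_A\xi}$ is bounded in $L^p$ over every uniformly bounded family of strategies. The contract does not rely on infinite expected penalties.

**Remark 4.6.** Without twins, finitely many observations suffice approximately. Let $H=(1-z)v^{FB}\cdot Y_T$, and let $H_n$ be its conditional expectation given the values $I_{jT/2^n}$, $0\le j\le2^n$. Offer $X_T-H_n+c_n$, with $c_n$ chosen so that holding $v^{FB}$ gives the agent $-1$. The principal receives $H_n-c_n$ whatever he does. By Theorem 4.2 and martingale convergence, $H_n\to H$ a.s. By Jensen's inequality, all exponential moments of $H_n$ stay bounded. So $c_n\to-Th(v^{FB})$, and her certainty equivalent tends to $V^{FB}$.

## 5 Second Best with Other Indices

Theorem 4.2 can be applied to a part of the market.

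**Corollary 5.1.** *Suppose that the index depends only on the first $n<d$ stocks. Suppose also that, for their $n\times n$ covariance matrix, Assumption 3.1 holds and there are no twins. Then $\mathbb F^I$ is generated by $S^1,\dots,S^n$. The principal therefore has the same information as in the CPT model with $n$ contractible factors.*

Among smooth indices without critical points, only functions of a geometric index carry a single factor.

**Proposition 5.2.** *Let $I=F(\ell)$, where $F\in C^3(\mathbb R^d)$ has no critical point. Either $F$ is a function of one linear form, or, at each $t>0$, the instantaneous covariance matrix of $I$ and $d\langle I\rangle/dt$ is invertible with positive probability.*

**Proof.** After a linear change of coordinates, $C=\mathrm{Id}$. If $\nabla F$ and $\nabla|\nabla F|^2$ are independent somewhere, they are independent on an open set, and the second alternative holds.

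Otherwise $\nu=\nabla F/|\nabla F|$ is curl-free, so $\nu=\nabla w$ with $|\nabla w|=1$. Then $D^2w\,\nabla w=0$. The flow lines of $\nu$ are thus complete straight lines, and $w(x+r\nu(x))=w(x)+r$. Since $w$ is $1$-Lipschitz,
$$|w(y)-w(x)-r|\le|y-x-r\nu(x)|.$$
Letting $r\to\pm\infty$ gives $w(y)-w(x)=\nu(x)\cdot(y-x)$. So $\nu$ is constant, and $F$ is a function of $\nu\cdot x$. ∎

## 6 Conclusions

In the CARA portfolio model, the number of contractible processes does not determine the cost of moral hazard. One value-weighted index of all the stocks gives the principal the first-best value in any dimension. Symmetries of the covariance matrix decide only whether that value is attained.

These conclusions use exact observation of the index, known constant coefficients and unbounded payments. We have no rate of convergence in Remark 4.6, and we have not determined the value when an index with twins covers only part of the market. The results suggest that a model of hidden risk-taking with a value-weighted index should include assets outside the index, or a limit on the precision with which the index is observed.

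## 7 Appendix

### Proof of Theorem 4.2

For smooth functions of $(t,x)$ write $[g,g']=\nabla g\cdot C\nabla g'$, with gradients in $x$. Let $\mathcal A$ be the smallest vector space that contains $F$ and is closed under this bracket. It is spanned by countably many functions $g_1,g_2,\dots$, all $G$-invariant and analytic in $x$.

The covariation of $g(\cdot,\ell)$ and $g'(\cdot,\ell)$ has left derivative $[g,g'](t,\ell_t)$. So, by induction, $g(\cdot,\ell)$ is $\mathbb F^I$-adapted for every $g\in\mathcal A$.

In Steps 1–3 we fix $t$ and omit it. We write $x\sim y$ if $g(x)=g(y)$ for all $g\in\mathcal A$.

**Step 1: The brackets determine the index along gradient lines.** We claim that
$$D^nF(C\nabla g^1,\dots,C\nabla g^n)\in\mathcal A\quad\text{for all }g^1,\dots,g^n\in\mathcal A.$$
This is clear for $n=0$. For $V=C\nabla g$, the derivative of $V$ in the direction $V$ is $\frac12C\nabla[g,g]$. Hence
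$$D^{n+1}F(V,\dots,V)=\big[g,D^nF(V,\dots,V)\big]-\tfrac n2D^nF\big(C\nabla[g,g],V,\dots,V\big).$$
Induction and polarization prove the claim. Consequently, if $x\sim y$, then
$$F\big(x+rC\nabla g(x)\big)=F\big(y+rC\nabla g(y)\big)\quad\text{for all }g\in\mathcal A,\ r\in\mathbb R.\tag{7.1}$$
Indeed, both sides are analytic in $r$ and have the same derivatives at $0$.

**Step 2: The space $H_x=\{C\nabla g(x):g\in\mathcal A\}$ is $\mathbb R^d$ for almost every $x$.**

For $a\ne0$, the analytic function $a\cdot\nabla F$ is not identically zero. Otherwise $F(\cdot+a)=F$, and Assumption 3.1(b) would give $a=0$. Therefore almost every $x$ has the following properties:

- all coordinates of $\nabla F(x)$ are nonzero;
- the coordinates of $C\nabla F(x)$ are distinct;
- $\dim H_x$ is maximal, since this holds wherever a certain nonzero analytic minor does not vanish.

Fix such an $x$. Call $i$ *visible* if $H_x$ meets $\mathcal K_i$. We first show that $Ce_i\in H_x$ for every visible $i$.

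Let $a$ be orthogonal to all the vectors $\nabla g(x)$. Choose functions in $\mathcal A$ whose gradients at $x$ form a basis of the span of these vectors. Their common level set contains a smooth curve $\gamma$ with $\gamma(0)=x$ and $\gamma'(0)=a$. By maximality of the rank, every $g\in\mathcal A$ is constant along $\gamma$ near $0$.

Take $g$ with $C\nabla g(x)\in\mathcal K_i$. Then $C\nabla g(\gamma(s))\in\mathcal K_i$ for small $s$. Apply (7.1) with $y=\gamma(s)$ and let $r\to\infty$. By (b), the two exponential rates agree and $\gamma_i(s)=x_i$. Thus $a_i=0$ for every such $a$, which means that $Ce_i\in H_x$.

Let $L\subset H_x$ be the span of the vectors $Ce_i$ with $i$ visible, and suppose that $L\ne H_x$. Choose a nonzero $u\in H_x$ orthogonal to $L$ for the inner product $u\cdot C^{-1}u'$. Then $u_i=0$ for every visible $i$. After a change of sign, $\max_ju_j>0$.

For small $\eta>0$, the vector $u+\eta C\nabla F(x)\in H_x$ has a unique largest coordinate. That coordinate is positive, and its index $j$ maximizes $u_j$. So $j$ is visible and $u_j>0$, a contradiction.

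Hence $H_x=L$. This space contains $C\nabla F(x)$, and no coordinate of $\nabla F(x)$ vanishes. Every $i$ is therefore visible, and $H_x=\mathbb R^d$.

**Step 3: If $H_x=\mathbb R^d$ and $y\sim x$, then $y\in Gx$.**

Since $[g,g'](x)=[g,g'](y)$, the rule $C\nabla g(x)\mapsto C\nabla g(y)$ defines a linear map $O$ of $\mathbb R^d$ that preserves $u\cdot C^{-1}u'$. By (7.1),
$$F(x+u)=F(y+Ou)\quad\text{for all }u.$$
For $u\in\mathcal K_i$, conditions (a) and (b) force $Ou$ to have a positive coordinate. As $O$ is invertible, it maps some nonempty open subset of $\mathcal K_i$ into a single cone $\mathcal K_j$. There (b) gives $(Ou)_j=u_i$ and $y_j=x_i$. By linearity, $(Ou)_j=u_i$ for all $u$.

Different $i$ give different $j$. So $O$ is a permutation matrix and $y=Ox$. Since $O$ preserves $C^{-1}$, it belongs to $G$.

**Step 4: The orbit $G\ell_t$ is observable.** Fix $t>0$ and let $\mathbf g=(g_n(t,\cdot))_{n\ge1}$. The set $U=\{x:H_x=\mathbb R^d\}$ is open and has full measure. For compact $A\subset U$, Step 3 gives
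$$\{\ell_t\in GA\}=\{\mathbf g(\ell_t)\in\mathbf g(A)\}.$$
This event belongs to $\mathcal F^I_t$, because $\mathbf g(A)$ is compact. Up to a Lebesgue null set, every $G$-invariant open set is a countable union of such sets $GA$. Since $\ell_t$ has a density, its image in $\mathbb R^d/G$ is $\mathcal F^I_t$-measurable.

**Step 5: Continuity reduces $G$ to $W$.** Let $\mathcal C$ be the Borel set of continuous paths on $[0,t]$ that start at $\hat\ell_0$, are sorted within classes, and have at most one pair of equal coordinates at each time. A nondegenerate Brownian motion with drift a.s. avoids any subspace of codimension two that does not contain its starting point. Since the coordinates of $\ell_0$ are distinct, $\hat\ell\in\mathcal C$ a.s.

Suppose that $\omega,\omega'\in\mathcal C$ have the same $G$-orbit at all times. The closed sets
$$\{s:\omega'_s\in PW\omega_s\},\qquad PW\in G/W,$$
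cover $[0,t]$. They are disjoint, because an element of $G$ that fixes $\omega_s$ is the identity or a transposition, and so lies in $W$. The set indexed by $W$ contains $0$, so by connectedness it is all of $[0,t]$. Both paths are sorted, hence $\omega=\omega'$.

Passing to $G$-orbits is thus a continuous injection on $\mathcal C$. By the Lusin–Souslin theorem its inverse is Borel. Step 4 now shows that $\hat\ell$ is $\mathbb F^I$-adapted. Conversely, $I_t=F(t,\hat\ell_t)$, so the two filtrations coincide.

Without twins, $\hat\ell=\ell$ generates $\mathbb F$. With twins, apply Lemma 4.4 with $m=1$ and $\tau_0=0$. If $\ell_T$ were a.s. a function of $I$, equivalence of the laws would give $\ell'_T=\ell_T$ a.s. This fails on $\{\tau_1<T\}$, which has positive probability. ∎

### Proof of Theorem 4.1(i)

We use the notation of Section 4.3.

**Step 1: Construction of $\zeta$ and $J$.** Divide $[0,\tau]$ into $2^n$ equal intervals. On each of them let $\phi^n$ be the average of $\phi(\hat v)$ over the preceding interval, with $\phi^n=0$ on the first. The elementary integrals $J^n=\int\phi^n\cdot d\hat Y$ are Borel functions of $(X,I)$.

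The $\phi^n$ are uniformly bounded and converge to $\phi(\hat v)$ in $L^2(dt)$ on each path. Under every strategy, $J^n$ therefore converges uniformly in probability to the integral (4.4). Fix a subsequence along which the convergence is almost sure under the recommended strategy. Along it, define
$$\zeta=\sup\{t\le\tau:J^n\text{ converges uniformly on }[0,t]\},\qquad J=\lim_{t\uparrow\zeta}\lim_nJ^n_t,$$
with $J=0$ if $\zeta=0$.

Under every strategy, $\zeta$ is a stopping time of the right-continuous filtration $\mathbb F$. On $[0,\zeta)$ the pathwise limit agrees a.s. with the limit in probability. This proves (4.6). Under the recommended strategy, $\zeta=\tau$ a.s.

**Step 2: A test function.** For $c,A>0$ let
$$\mathcal L\Phi=\Phi_s+\tfrac12\Phi_{yy}-c|\Phi_y|-c\Phi .$$
We claim that, for all large $N$, there is a smooth function $\Phi>0$ on $[0,A]\times\mathbb R$ such that $\Phi_s/\Phi$, $\Phi_y/\Phi$ and $\Phi_{yy}/\Phi$ are bounded and
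$$\Phi(0,0)=1+\varepsilon,\qquad\Phi(s,y)\le1+\varepsilon e^{Ny},\qquad\mathcal L\Phi\ge0.\tag{7.2}$$

Let $\kappa(s)=\frac12e^{c(s-A)}$, and choose $\lambda>0$ with $\frac12\lambda^2-c\lambda-c\ge c$. Take a smooth function $w\ge0$ with $w(y)=0$ for $y\ge0$ and $w(y)=-y$ for $y\le-1$. Set
$$\Psi=\kappa+(1-\kappa)e^{-\lambda w(Ny)/N},\qquad\Phi=\Psi+\varepsilon e^{Ny}.$$
We have $\kappa(0)\le\Psi\le1$ and $\Psi(s,0)=1$, and the derivatives of $\Psi$ are bounded. So only $\mathcal L\Phi\ge0$ needs proof. The triangle inequality gives
$$\mathcal L\Phi\ge\mathcal L\Psi+\varepsilon\big(\tfrac12N^2-cN-c\big)e^{Ny},$$
and the last term is positive for large $N$.

For $y\le-1/N$, since $\kappa\le\frac12$,
$$\mathcal L\Psi=e^{\lambda y}\big[(1-\kappa)(\tfrac12\lambda^2-c\lambda-c)-c\kappa\big]\ge0 .$$
For $y\ge-1/N$, we have $e^{Ny}\ge e^{-1}$ and $\mathcal L\Psi\ge-c'N$, with $c'$ independent of $N\ge1$. The term of order $N^2$ dominates, which proves the claim.

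**Step 3: Reduction of the agent's problem.** Fix any strategy $v$. For $t\le\tau$ put
$$\delta_t=\theta-\chi_t\phi(v_t),\qquad\Delta_t=\int_0^t\delta_s\cdot dY_s,$$
$$r_t=R_A\big[h(u)-h(v_t)+\Lambda(1-\chi_t)(1+|v_t|)\big].$$
By (4.6), $\Delta_\tau=\theta\cdot Y_\tau-J$. By (3.1), (4.7) and $k\ge0$,
$$e^{-R_A(\xi-K_T)}\ge\mathcal E^v_\tau\,e^{\int_0^\tau r_tdt}\,\frac{1+\varepsilon Me^{-NJ}}{1+\varepsilon},$$
with equality exactly when $v=0$ a.e. on $(\tau,T]$. Conditioning on $\mathcal F_\tau$ and using (4.5), we get
$$(1+\varepsilon)\,\mathbb E\,e^{-R_A(\xi-K_T)}\ge\mathbb E^v\Big[e^{\int_0^\tau r_tdt}\big(1+\varepsilon e^{N\Delta_\tau}\big)\Big].\tag{7.3}$$
For the recommended strategy, equality holds and $r=\Delta=0$. Its utility is therefore $-1$.

**Step 4: Incentive compatibility.** Under $\mathbb P^v$, the process $\Delta$ has drift $m_t=\delta_t\cdot(\mu-\bar RCv_t)$ and variance rate $q_t=\delta_t\cdot C\delta_t\le4|b|^2$. Take $A=4|b|^2T+1$ and consider
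$$U_t=e^{\int_0^tr_sds}\,\Phi(\langle\Delta\rangle_t,\Delta_t).$$
By Itô's formula, the drift of $U$ is $U_tD_t$, where
$$D_t=r_t+\frac{q_t(\Phi_s+\frac12\Phi_{yy})+m_t\Phi_y}{\Phi}.$$
We choose $c$, then $N$, then $\Lambda$, all independently of $v$. There are three cases.

1. Suppose that $\chi_t=1$ and $v_t=Pu$ with $P\mu=\mu$. Then $P\theta=\theta$, so $q_t=m_t=0$. By (4.3), $D_t=r_t\ge0$.

2. Suppose that $\chi_t=1$ and $v_t=Pu$ with $P\mu\ne\mu$. Then $q_t>0$, and $(q_t,m_t,r_t)$ lies in a finite set that does not depend on $N$ or $\Lambda$. Choose $c$ so that $|m_t|\le cq_t$ and $r_t>-cq_t$ on this set, and take $N$ and $\Phi$ from Step 2. Then $D_t>q_t\,\mathcal L\Phi/\Phi\ge0$.

3. Suppose that $\chi_t=0$. The fraction in $D_t$ is bounded in absolute value by a constant times $1+|v_t|$, and $h$ is bounded above. For $\Lambda$ large, $D_t>0$.

Since $\Phi_y/\Phi$ and $q$ are bounded, $U_te^{-\int_0^tD_sds}$ is a positive $\mathbb P^v$-martingale. Hence $\mathbb E^vU_\tau\ge1+\varepsilon$.

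By (7.2) and (7.3), every strategy gives the agent at most $-1$. The recommended strategy is therefore optimal. Moreover, every optimal strategy falls under case 1 a.e. on $[0,\tau]$ and vanishes a.e. on $(\tau,T]$.

**Step 5: The principal's payoff.** Under any optimal strategy, $\mu\cdot v_t=\mu\cdot u$ and $v_t\cdot Cv_t=u\cdot Cu$ a.e. on $[0,\tau]$. By Lévy's theorem, $X_T=X_\tau$ is Gaussian with mean $\tau\mu\cdot u$ and variance $\tau\,u\cdot Cu$. Since $M\ge0$, (4.7) gives
$$X_T-\xi\ge(1-z)X_\tau+\tau h(u)-\varepsilon k(0)-\varepsilon/R_A .$$
Using $z\bar R+R_P(1-z)^2=\bar R$, the principal's certainty equivalent is at least
$$\tau f(u)-\varepsilon k(0)-\frac{\varepsilon}{R_A}\ \ge\ (T-\varepsilon)\big(f(v^{FB})-\varepsilon\big)-\varepsilon k(0)-\frac{\varepsilon}{R_A}.$$
This tends to $V^{FB}$ as $\varepsilon\to0$. The inequality $V^{SB}\le V^{FB}$ is Proposition 3.2. ∎
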